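\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ev}{E_{\mathrm{vol}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\ver}{vert}

\title{An axiomatic characterization of maximum volume end member analysis for highly mixed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Highly mixed grain size data are unmixed by pushing the end members apart, with volume or one of several distances as the measure of separation. We show that three requirements determine the method. Consider any rule for noiseless data with a known number of end members. Suppose that its answer does not depend on the abundances, that it is correct whenever it is correct after the size classes have been merged or blurred, and that it gives exactly one answer for almost all data. We prove that, for almost all data, the rule returns the end members of maximum volume, the maximum being taken without a sign constraint on the abundances. Conversely, this maximum volume rule meets all three requirements. No objective function, continuity or sparsity is assumed.
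\end{abstract}

\section{Introduction}

End member analysis (EMA) writes an $I\times J$ matrix $P$ of grain size distributions as
\[
P=WG,\qquad W\in\R_+^{I\times K},\quad G\in\R_+^{K\times J},\quad W\one=\one,\quad G\one=\one .
\]
The rows of $G$ are the end members (EMs), and $W$ contains their abundances (Weltje, 1997). Many pairs $(W,G)$ give the same $P$, so a method has to select one. Selecting EMs close to the specimens fails when all specimens are highly mixed (Paterson and Heslop, 2015).

For such data, widely separated EMs are selected instead. Separation has been measured by chi-squared distances in latent budget analysis (van der Ark et al., 1999), by Manhattan distances (Zhang et al., 2020), and by squared Euclidean distances (Qi et al., 2026c). Maximum volume constrained EMA (MVC-EMA) uses $\det(GG^T)$ (Qi et al., 2026a,b).

The theory behind these proposals starts from a criterion and finds conditions under which it recovers $G$. The case $K=2$ goes back to de Leeuw et al.\ (1990). For general $K$, volume criteria succeed under the sufficiently scattered condition (Fu et al., 2018; Qi et al., 2026a,b; Vu Thanh and Gillis, 2026). These results do not say which method should be used, or whether a method of an entirely different kind would be preferable.

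An example shows what can go wrong. Take four EMs with disjoint supports. Let $g_1,g_2$ occupy one size class each, and let $g_3,g_4$ be uniform on four classes each. If the classes of each EM are merged, $G$ becomes the identity matrix, which maximizes the sum of squared distances between EMs, uniquely up to order. On the ten original classes this sum is $7.5$ for the true EMs. For
\[
g_1,\quad g_2,\quad (1-\epsilon)g_1+\epsilon g_3,\quad (1-\epsilon)g_2+\epsilon g_4
\]
it tends to $8$ as $\epsilon\to0$. For specimens that are mixtures of these four distributions, the criterion is therefore right on the coarse measurement and wrong on the fine one.

We prove that volume is the only way to avoid this, among rules for noiseless data that do not depend on the abundances and almost always give exactly one answer. Every such rule that never loses a correct answer under finer measurement agrees with volume maximization almost everywhere. The rule need not optimize anything, rank the candidates, or be continuous or measurable.

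Finer measurement is meant in the sense of Blackwell (1953). Geometrically, our requirement becomes a form of the independence of irrelevant alternatives of Nash (1950), whose bargaining theorem is the closest model for our result. Nash enlarges a feasible set to a symmetric one with a single optimum. Here the problem is not convex and distant local optima compete, so a different argument is needed. Axioms have also been used to study clustering (Kleinberg, 2002). We know of no earlier characterization of this kind for EMA or nonnegative matrix factorization.

Section~\ref{S:thm} states the assumptions and the theorems. Section~\ref{S:proof} proves the characterization. Section~\ref{S:cons} gives two consequences, and Section~\ref{S:concl} concludes.

\section{Characterization theorem for the maximum volume rule}\label{S:thm}

We first recall three standard facts that the proof needs.

\begin{lemma}[Chow--Rashevskii; Agrachev and Sachkov, 2004]\label{L:chow}
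If smooth vector fields and their brackets span every tangent space of a connected manifold, then any two points are joined by finitely many pieces of their integral curves.
\end{lemma}

\begin{lemma}[from Rademacher's theorem; Evans and Gariepy, 1992]\label{L:rad}
The region above a Lipschitz graph in $\R^N$ has Lebesgue density $1/2$ at almost every point of the graph, with respect to Hausdorff measure $\mathcal H^{N-1}$.
\end{lemma}

\begin{lemma}[Gale duality; Bj\"orner et al., 1999]\label{L:gale}
Let $n$ points affinely span $\R^{K-1}$, and let the columns of $Y\in\R^{n\times(n-K)}$ be a basis of their affine dependences. Up to a common factor, the volume spanned by $K$ of the points is the absolute determinant of the other $n-K$ rows of $Y$.
\end{lemma}

Fix $K\ge2$. A matrix is \emph{stochastic} if it is nonnegative with unit row sums. An \emph{EM matrix} is a stochastic $K\times J$ matrix of rank $K$ with no zero column, for any $J\ge K$. A \emph{data matrix} is a product $WG$, where $G$ is an EM matrix and $W$ is stochastic of rank $K$.

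\begin{definition}
An \emph{unmixing rule} $E$ assigns to each data matrix $P$ a possibly empty set $E(P)$ of EM matrices with the same row space as $P$, closed under row permutations. We call $E(P)$ \emph{essentially unique} if it consists of exactly one matrix and its row permutations.
\end{definition}

{\bf Assumption A1} (mixing). $E(WG)=E(G)$ for every data matrix $WG$.

{\bf Assumption A2} (measurement). Let $P=WG$, and let $M$ be a stochastic matrix such that $GM$ is an EM matrix. If $GM\in E(PM)$, then $G\in E(P)$.

{\bf Assumption A3} (uniqueness). For each $J$, the set $E(G)$ is essentially unique for all $K\times J$ EM matrices $G$ outside a Lebesgue null set.

\medskip
A1 says that highly mixed specimens give the same answer as pure ones. In A2, $M(j,l)$ is the fraction of class $j$ that a second instrument records in its class $l$. This covers merging, blurring and reordering classes. A3 asks only for an answer, not for a correct one.

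The \emph{maximum volume rule} $\Ev(P)$ returns the maximizers of $\det(GG^T)$ over all EM matrices with the row space of $P$. As in Fu et al.\ (2018), the fitted abundances have no sign constraint. MVC-EMA adds that constraint. If $\Ev(WG)$ is essentially unique and contains the true $G$, then MVC-EMA also identifies $(W,G)$, because its feasible set is smaller and still contains this pair.

\begin{theorem}\label{T:one}
The rule $\Ev$ satisfies Assumptions A1--A3.
\end{theorem}

\begin{theorem}\label{T:main}
Let $E$ satisfy Assumptions A1--A3. Then $\Ev(P)\subseteq E(P)$ for every data matrix $P$ at which $\Ev(P)$ is essentially unique. In particular, for each $J$ and almost every $K\times J$ EM matrix $G$,
\[
E(WG)=\Ev(WG)\quad\text{for all stochastic $W$ of rank $K$.}
\]
\end{theorem}

Both proofs are geometric. Put $d=K-1$. Convex bodies, polytopes and simplices lie in $\R^d$ and have nonempty interior. Convergence of bodies is in the Hausdorff metric, and $\ver S$ is the vertex set of $S$.

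A \emph{description} of a polytope $Q$ is a list $f=(f_1,\dots,f_J)$ of nonzero affine functions with $\sum_jf_j=1$ and $Q=\{f\ge0\}$. For a simplex $S\subseteq Q$, the values of $f$ at its vertices form an EM matrix $f(S)$. These matrices have a common row space, and they are all the EM matrices with that row space. Every EM matrix arises from some $Q$, $f$ and $S$. For fixed $f$, $\det(f(S)f(S)^T)$ is proportional to the squared volume of $S$. So $\Ev$ selects the largest simplices in $Q$.

\begin{proof}[Proof of Theorem~\ref{T:one}]
Step 1: A1 is clear. For A2, let $UG$ be an EM matrix. Then $UGM$ competes with $GM$, so $|\det U|\le1$, and $G$ is a maximizer.

Step 2: Volume is convex in each vertex separately. Hence the vertices of a largest simplex can be replaced one at a time by vertices of $Q$ without loss of volume, with at least two options at each replacement. So the largest simplex is unique if and only if it is unique among the simplices formed from vertices of $Q$.

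Step 3: For $w\in\R^J$ with $w>0$, let $G^w$ be $G\operatorname{diag}(w)$ with its rows rescaled to sum to one. Let $r_1,r_2,\dots$ generate the distinct extreme rays of the cone of nonnegative vectors in the row space of $G$. The vertices for $G^w$ are $r_a\operatorname{diag}(w)/(r_a\cdot w)$. Up to a common factor, $K$ of them, indexed by $B$, span the volume
\begin{equation}\label{E:weights}
|\det(r_a:a\in B)|\Big/\prod_{a\in B}(r_a\cdot w),
\end{equation}
where determinants are taken in a fixed basis of the row space. No two of the linear forms $r_a\cdot w$ are proportional. By unique factorization, the nonzero values in (\ref{E:weights}) are distinct for almost all $w$. Letting $w\to\one$ shows that the set of $G$ where uniqueness fails has empty interior. This set is semialgebraic, so it is null.
\end{proof}

\section{Proof of the characterization theorem}\label{S:proof}

Let $E$ satisfy A1--A3. We turn $E$ into a choice of simplices in polytopes, extend this choice to convex bodies, and reduce it to a choice among finitely many points. The main step then shows that tied choices have equal volume.

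\subsection{From unmixing rules to polytopes}

If two simplices in $Q$ contain a common simplex, A1 shows that $E$ takes the same value on their EM matrices. Any two simplices in $Q$ overlap a third one in this way. Thus $E$ depends only on the row space. Write $E(f)$ for the set of simplices $S\subseteq Q$ with $f(S)\in E(f(S))$, and define
\[
C(Q)=\bigcap\{E(f): f\text{ describes }Q\}.
\]
Below, $h=(h_1,\dots,h_l)$ ranges over the lists of nonzero affine functions for which $Q(h)=\{h\ge0\}$ is a polytope. For each $l$ these lists form an open set.

\begin{lemma}\label{L:C}
The map $C$ commutes with invertible affine maps. Moreover:
\begin{enumerate}
\item[(i)] if $S\in C(Q)$ and $S\subseteq Q'\subseteq Q$, then $S\in C(Q')$;
\item[(ii)] for almost every $h$, $C(Q(h))$ consists of exactly one simplex;
\item[(iii)] $C(S)=\{S\}$ for every simplex $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
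Step 1: Affine equivariance follows from the definition. For small $\epsilon>0$, the list $g^\epsilon=(\epsilon h,\,1-\epsilon\sum_ah_a)$ describes $Q(h)$. Let $f$ describe $Q'\subseteq Q(h)$. Farkas' lemma and $\sum_jf_j=1$ give $h=fA$ with $A\ge0$. Hence $g^\epsilon=fM$, where $M=[\epsilon A,\ \one-\epsilon A\one]$ is stochastic for small $\epsilon$. By A2,
\begin{equation}\label{E:dilute}
\{S\in E(g^\epsilon):S\subseteq Q'\}\subseteq E(f)\quad\text{for all small }\epsilon.
\end{equation}
This proves (i).

Step 2: The map from matrices of rank $K$ with unit row sums to their row spaces is a submersion. So A3 gives uniqueness for almost every row space of an EM matrix. It follows that, for almost every $h$, $E(g^{1/k})$ is a single simplex for all large $k$. By (\ref{E:dilute}) with $Q'=Q(h)$, this simplex does not depend on $k$ and belongs to every $E(f)$. This proves (ii).

Step 3: All simplices are affinely equivalent, so $C(S)=\{S'\}$ for some $S'$ by (ii). By (i), $S'\in C(S')$, and equivariance gives $S\in C(S)$.
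\end{proof}

If $K=2$, every polytope is a simplex and (iii) proves Theorem~\ref{T:main}. From now on $K\ge3$.

\subsection{Extending the choice to convex bodies}

A body is \emph{smooth} if it has one supporting hyperplane at each boundary point. For a simplex $S$ with vertices $s_1,\dots,s_K$, let $\lambda_1,\dots,\lambda_K$ be the barycentric coordinates. Consider two properties of a simplex $S$ in a body $L$:
\begin{enumerate}
\item[(D1)] $\lambda_i\le1$ on $L$ for all $i$.
\item[(D2)] $S\in C(Q)$ for every polytope $Q\supseteq S$ with vertices in $\intr L\cup\ver S$.
\end{enumerate}
We use repeatedly that if $L_k\to L$, then each compact subset of $\intr L$ eventually lies in $\intr L_k$.

\begin{lemma}\label{L:smooth}
Every smooth, strictly convex body $L$ contains a simplex satisfying (D1) and (D2).
\end{lemma}

\begin{proof}
Step 1 (limit choices): Call a $K$-tuple $S$ of points a \emph{limit choice} of $L$ if, for each $\epsilon>0$, there is a non-null set of lists $h$ such that $Q(h)$ is within $\epsilon$ of $L$ and $C(Q(h))$ contains a simplex whose vertex tuple is within $\epsilon$ of $S$. Limit choices exist by Lemma~\ref{L:C}(ii) and compactness. They commute with invertible affine maps. We claim that
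\begin{equation}\label{E:mutual}
\text{limit choices $S$ of $L$ and $S'$ of $L'$ never satisfy $S\subseteq\intr L'$ and $S'\subseteq\intr L$.}
\end{equation}
Otherwise, translate $L'$ slightly so that $S\ne S'$ as sets. Take non-null sets $H,H'$ of lists for a small $\epsilon$. For $(h,h')\in H\times H'$, the two chosen simplices are distinct and lie in $Q(h)\cap Q(h')$. Both are chosen in this polytope, by Lemma~\ref{L:C}(i). By Fubini's theorem $H\times H'$ is not contained in a null set, which contradicts Lemma~\ref{L:C}(ii).

Step 2 (an affinely independent limit choice $S$ has both properties): Map the approximating simplices onto $S$ by affine maps, which tend to the identity. The images of the polytopes tend to $L$, so Lemma~\ref{L:C}(i) gives (D2). No vertex of $S$ is interior to $L$, since (D2) would then make $S$ chosen in a larger simplex.

Take coordinates in which a given vertex is $0$ and the others are $e_1,\dots,e_d$. The inner normal $a$ of $L$ at $0$ has positive entries, by strict convexity. For (D1) we must show that they are equal. Suppose $a_1<a_2$. For small $b\in\R^d$ with $b>0$, put
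\[
Q_b=\conv\{e_k,\,b_ke_k:k\le d\},\qquad S_k=\conv\{b_ke_k,e_1,\dots,e_d\}.
\]
Take $b=\epsilon\beta$, where $\beta_1=\beta_2=1$ and $a_k\beta_k>a_1$ for $k\ge2$. The affine map that fixes $e_1,\dots,e_d$ and sends $S_1$ to $S$ sends $b_ke_k$ to $\epsilon(\beta_ke_k-e_1)+O(\epsilon^2)$. For $k\ge2$ and small $\epsilon$ this point is in $\intr L$. By (D2), $S_1\in C(Q_b)$ for all $b$ near $\epsilon\beta$. Exchanging the first two coordinates gives $S_2\in C(Q_b)$ as well. Every small perturbation of the $d+2$ inequalities defining $Q_{\epsilon\beta}$ gives an affine image of such a $Q_b$. This contradicts Lemma~\ref{L:C}(ii).

Step 3 (the unit ball): Suppose a limit choice $S$ of the unit ball lies in a hyperplane $\ell(x)=\langle a,x\rangle+b=0$. Choose a rotation $\rho$ and $\kappa>0$ with $\ell(\rho^{-1}s)^2>\kappa$ for all $s\in S$ on the sphere. The affine field $\delta(x)=(\langle a,x\rangle+2b)a+(b^2-\kappa)x$ satisfies $\langle x,\delta(x)\rangle=\ell(x)^2-\kappa$ on the sphere. So for $\phi=\rho\circ(\mathrm{id}+\epsilon\delta)$ and small $\epsilon>0$, both $\phi S$ and $\phi^{-1}S$ lie in the open ball. This contradicts (\ref{E:mutual}).

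Hence Step 2 applies. By (D1), the $s_i$ lie on the sphere and $\langle s_i,s_j\rangle$ does not depend on $j\ne i$. So $S$ is regular. By equivariance, every simplex is a limit choice of its own ellipsoid $\{\sum_i\lambda_i^2\le1\}$.

Step 4 (general $L$): Suppose a limit choice $S$ of $L$ is affinely dependent. If all its points equal $p$, then $L'=p+q-L$ with $q\in\intr L$ contradicts (\ref{E:mutual}). Otherwise the centroid $o$ of $S$ is interior to $L$. We construct a simplex $T\subseteq\intr L$ whose open ellipsoid contains $S$. By Step 3 this again contradicts (\ref{E:mutual}).

View $S$ as a $K\times d$ matrix. Let $\Pi$ be the orthogonal projection onto the column space $V\ne\R^K$ of $[S,\one]$. Call $i$ \emph{rigid} if $e_i\in V$, and \emph{free} otherwise. Free indices exist, and the corresponding rows of $\Pi$ have norm less than $1$. Let $T^0$ have rows $s_i$ for rigid $i$ and $(1-\eta)s_i+\eta o$ for free $i$. Then $\Pi T^0=T^0$ and $T^0=AS$, where $A\one=\one$ and $A=I+O(\eta)$.

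The affine dimension of $T^0$ falls short of $d$ by $\dim V^\perp$. So there is an arbitrarily small $N$ with $\Pi N=0$ such that $T=T^0+N$ is a simplex. Its rigid vertices are $t_i=s_i$, and its free vertices are interior to $L$. Since $S=A^{-1}\Pi T$, the free points $s_i$ lie in the open ellipsoid of $T$ when $\eta$ is small.

Move one free vertex slightly so that, for each rigid $s_i\in\partial L$, the opposite facet of $T$ is not parallel to the tangent hyperplane at $s_i$. For each rigid $i$ there is then a direction $u_i$ that points from $s_i$ into $\intr L$ and increases the $i$th coordinate of $T$ at a rate $c_i>0$. Replace each rigid $t_i$ by $s_i+\epsilon u_i$. The coordinates of a rigid $s_i$ now have squared norm $1-2\epsilon c_i+O(\epsilon^2)$. For small $\epsilon$ this is the required $T$.
\end{proof}

\begin{definition}
A simplex $S$ \emph{beats} a finite set $F$ if $F\subseteq\intr L\cup\ver S$ for some smooth body $L\supseteq S$ satisfying (D1) and (D2). For any body $L$, let $D(L)$ be the set of simplices $S\subseteq L$ that beat every finite subset of $\intr L$.
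\end{definition}

Each $S\in D(L)$ satisfies (D1) and (D2) in $L$, and belongs to $D(L')$ whenever $S\subseteq L'\subseteq L$. The map $D$ is affine equivariant.

\begin{lemma}\label{L:D}
If $L_k\to L$, $S_k\in D(L_k)$, and the vertices of $S_k$ converge, then the limit $S$ is a simplex in $D(L)$. Moreover, $D(L)$ is never empty.
\end{lemma}

\begin{proof}
By (D1), $L_k$ lies in a simplex with $d^d$ times the volume of $S_k$. So $S$ has positive volume. The affine maps $\phi_k$ sending $S_k$ to $S$ tend to the identity. As $S\in D(\phi_kL_k)$ and $\phi_kL_k\to L$, we get $S\in D(L)$. The last claim follows from Lemma~\ref{L:smooth} by approximation.
\end{proof}

\begin{lemma}\label{L:asym}
Two distinct simplices cannot each beat the vertex set of the other.
\end{lemma}

\begin{proof}
Step 1: Suppose $S$ and $T$ do, with smooth bodies $L_S$ and $L_T$. Put $Q=\conv(S\cup T)$. The only supporting hyperplane of $L_S$ at $s_i$ is $\lambda_i=1$, and it contains no other vertex of $S$. Hence $Q\setminus\ver S\subseteq\intr L_S$, and $s_i$ is the only maximizer of $\lambda_i$ on $Q$. The same holds for $T$.

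So each $v\in\ver S\cup\ver T$ has one or two associated barycentric coordinates, whose gradients are interior to the normal cone of $Q$ at $v$. Choose $d$ independent vectors in the interior of this normal cone whose positive hull has these gradients in its interior. Let $\Gamma_v$ be the polar cone of that hull. Then $Q\setminus\{v\}\subseteq\intr(v+\Gamma_v)$, and the associated coordinates strictly decrease along each nonzero vector of $\Gamma_v$.

Step 2: Let $Q^+$ be a slight dilation of $Q$ about an interior point. Let $h^0$ list the inequalities of $Q^+$ and of all cones $v+\Gamma_v$. Exactly $d$ of them are active at each $v$, and they are independent. For $h$ near $h^0$, the corresponding vertices of $Q(h)$ therefore form distinct simplices $S_h$ and $T_h$ near $S$ and $T$.

Let $\phi$ be the affine map near the identity with $\phi S_h=S$. For $v\in\ver S$, the polytope $\phi Q(h)$ lies in a cone at $v$ close to $v+\Gamma_v$. By smoothness, within a fixed distance of $v$ this cone lies in $\intr L_S\cup\{v\}$. The rest of $\phi Q(h)$ is close to a fixed compact subset of $\intr L_S$, provided $Q^+$ is close to $Q$ and $h$ is close to $h^0$. Thus (D2) gives $S_h\in C(Q(h))$, and likewise $T_h\in C(Q(h))$. This contradicts Lemma~\ref{L:C}(ii).
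\end{proof}

\subsection{Reducing to finitely many points}

Property (D1) still allows saddle points of the volume. The next lemma removes them. Let $\mathcal X_n\subseteq\R^{nd}$ be the open set of configurations $X=(x_1,\dots,x_n)$ that affinely span $\R^d$. Repeated points are allowed.

\begin{lemma}\label{L:vertex}
For each $X\in\mathcal X_n$, some simplex in $D(\conv X)$ has all its vertices in $X$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:D} it suffices to treat almost all $X$. So assume that the $K$-subsets of $X$ span distinct nonzero volumes. Let $Q=\conv X$, and let $L_r$ be the smooth body of points within distance $r$ of $Q$. Choose $S_r\in D(L_r)$ converging to $S\in D(Q)$ along a sequence $r\to0$. Let $F_i$ be the face of $Q$ with $s_i$ in its relative interior. By (D1), $\lambda_i=1$ on $F_i$.

Step 1: We claim that, in barycentric coordinates,
\begin{equation}\label{E:hess}
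u_jw_i=0\quad\text{if $i\ne j$, $u$ is parallel to $F_i$ and $w$ is parallel to $F_j$.}
\end{equation}
It suffices to prove this in the coordinates of $S_r$, for small $r$, short $u,w$, and $(i,j)=(1,2)$. The first vertex $e_1$ of $S_r$ lies in a ball of radius $r$ centered at a point of $Q$ near $s_1$. The translates of this ball by $tu$, $|t|\le1$, stay in $L_r$. By (D1), $u_1=0$ and these balls are tangent to $\lambda_1=1$. So for some $c>0$,
\begin{equation}\label{E:ball}
e_1+tu+z\in\intr L_r\quad\text{whenever $|t|\le1$ and the direction $z$ has $z_1<-c\|z\|^2$.}
\end{equation}
The same holds at $e_2$ with $w$.

Suppose $u_2w_1\ne0$, and choose the sign of $w$ so that $u_2w_1=-2\theta<0$. Let $U$ be the identity matrix with its first two rows replaced by
\[
e_1+tu+\theta t^2(e_3-e_1),\qquad e_2+tw+\theta t^2(e_3-e_2).
\]
The first row of $U^{-1}$ is $e_1-tu+z$, where $z=O(t^2)$ and
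\[
z_1=(u_2w_1+\theta)t^2+O(t^3)=-\theta t^2+O(t^3).
\]
The second row is analogous, and the other rows are unit vectors. By (\ref{E:ball}), for small $t\neq0$ the simplex $S_r$ beats the rows of $U$ and those of $U^{-1}$. Applying $x\mapsto xU$ shows that the simplex formed by the rows of $U$ beats $\ver S_r$. This contradicts Lemma~\ref{L:asym}.

Step 2: The faces $F_i$ are disjoint, since a point $p\in F_i\cap F_j$ would violate (\ref{E:hess}) with $u=p-s_i$ and $w=p-s_j$. If exactly one $F_i$ had positive dimension, replacing $s_i$ by either of two vertices of $F_i$ would give $K$-subsets of equal volume. This has been excluded.

Step 3: Suppose $F_1$ and $F_2$ have positive dimension. Each $F_i$ contains exactly $k_i+1$ points of $X$, where $k_i=\dim F_i$. Then $X$ is a smooth function of the following $nd$ parameters:
\begin{itemize}
\item $Kd$ for $S$;
\item for each $i$, $k_i(d-1)$ for the barycentric coordinates of $k_i$ of these points, which lie on $\lambda_i=1$;
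\item for each $i$, $k_i$ for the positive weights expressing $s_i$ in $F_i$, which determine the last point;
\item $d$ for each remaining point.
\end{itemize}
By (\ref{E:hess}), the parameters satisfy the nontrivial equation $\lambda_2(p)\lambda_1(q)=0$, where $p\in F_1$ and $q\in F_2$ are points from the second item. There are finitely many ways to assign points to faces, so such $X$ form a null set. For all other $X$, every $F_i$ is a vertex.
\end{proof}

For a $K$-subset $B$ of $[n]=\{1,\dots,n\}$, let $X_B=\conv\{x_j:j\in B\}$, with volume $v_B(X)$. Define
\[
c(X)=\{B:X_B\in D(\conv X)\},\qquad \Omega_B=\{X\in\mathcal X_n:B\in c(X)\}.
\]
The sets $\Omega_B$ are closed in $\mathcal X_n$ and cover it. In particular, $c(X')\subseteq c(X)$ for $X'$ near $X$. A chosen set $B$ stays chosen when points outside $B$ are deleted.

For $X^0\in\Omega_B$, let $o$ be the centroid of $X^0_B$. Define the \emph{inward direction} $\xi\in\R^{nd}$ by $\xi_j=o-x_j^0$ for $j\notin B$ and $\xi_j=0$ for $j\in B$.

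\begin{lemma}\label{L:thin}
For small $t>0$, $X^0+t\xi\in\intr\Omega_B$. The set $Z=\{X:|c(X)|\ge3\}$ has $\mathcal H^{nd-1}(Z)=0$.
\end{lemma}

\begin{proof}
Membership in $\Omega_B$ depends only on the barycentric coordinate vectors $p_j(X)$ of the points $j\notin B$ relative to $X_B$. For $X\in\Omega_B$ near $X^0$, $\zeta$ near $\xi$ and small $t>0$, we have
\[
p_j(X+t\zeta)=(1-t)p_j(X)+t\,o_j,\qquad o_j\text{ close to }\one/K .
\]
In these coordinates the new points are interior to the old hull. So $X+t\zeta\in\intr\Omega_B$, and in this configuration the simplex indexed by $B$ beats all the points. This cone condition shows that $\Omega_B$ is the closure of its interior, and that near each boundary point it is the region above a Lipschitz graph.

Each $X\in\intr\Omega_B$ is reached by such a move from $X-t\xi$, so $X_B$ beats $X$. By Lemma~\ref{L:asym}, the interiors of the sets $\Omega_B$ are disjoint. A point of $Z$ thus lies on the boundary of three of these sets, and they cannot all have density $1/2$ there. Apply Lemma~\ref{L:rad}.
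\end{proof}

\subsection{Chosen simplices have maximum volume}

\begin{lemma}\label{L:finite}
If $B\in c(X)$, then $v_B(X)\ge v_R(X)$ for every $K$-subset $R$.
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=K$ is trivial.

Step 1 ($n=K+1$): Let $S=X_B$ and let $p$ be the other point. We need $|\lambda_i(p)|\le1$, and (D1) gives the upper bound. If $\lambda_1(p)<-1$, some $q\in\intr\conv X$ has $\lambda_1(q)=-1$, and $S$ beats $\{q\}$. The affine map that fixes $s_2,\dots,s_K$ and sends $s_1$ to $q$ also sends $q$ to $s_1$. So $\conv\{q,s_2,\dots,s_K\}$ beats $\{s_1\}$, contrary to Lemma~\ref{L:asym}.

Now let $m=n-K\ge2$. Deleting points and using the induction hypothesis gives
\begin{equation}\label{E:ind}
B\in c(X),\quad B\cup R\ne[n]\quad\Longrightarrow\quad v_B(X)\ge v_R(X).
\end{equation}

Step 2 (ties between two sets): \emph{If $c(X^0)=\{B,R\}$, then $B\in c(X)$ for all $X$ near $X^0$ at which $v_R/v_B$ is smaller than at $X^0$.}

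If $B\cup R\ne[n]$, this follows from (\ref{E:ind}). Otherwise, represent a configuration, up to affine maps, by the matrix $U$ whose rows are the coordinates of the points of $R$ relative to $X_B$. Order the indices so that the first $m$ rows belong to $R\setminus B$ and the other rows are those of the identity. Then $U\one=\one$ and $v_R/v_B=|\det U|$. Work in a small neighborhood $\mathcal N$ of $U^0$ in which the level sets of $\det$ are connected.

Let $U,U'\in\mathcal N$ differ in one row, with $U\in\intr\Omega_B$ and $|\det U'|<|\det U|$. Consider the $n+1$ points that include both versions of this row. They are close to $X^0$ with one point doubled. So only $B$, $R$ and the new version $R'$ of $R$ can be chosen. Step 1, applied to $R\cup R'$, excludes $R'$. If $R$ were chosen, deleting the new point would give $U\in\Omega_R$, which does not meet $\intr\Omega_B$. Hence $B$ is chosen, and $U'\in\Omega_B$. Since $\Omega_B$ is the closure of its interior, passing to limits gives the same conclusion for all $U\in\Omega_B\cap\mathcal N$, and then also when $|\det U'|=|\det U|$.

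Thus $\Omega_B\cap\mathcal N$ is invariant under the flows, within $\mathcal N$, of the vector fields
\[
U\mapsto e_i(e_j-e_k)^TU,\qquad i\le m,\quad j,k\ne i .
\]
The tangent space of a level set of $\det$ consists of the matrices $AU$ where $A\one=0$, $\operatorname{tr}A=0$ and only the first $m$ rows of $A$ may be nonzero. The matrices $e_i(e_j-e_k)^T$ span all such $A$ with zero diagonal. For distinct $i,j\le m$ and $k\ne i,j$, the commutators
\[
[e_i(e_j-e_k)^T,\ e_j(e_i-e_k)^T]=e_i(e_i-e_k)^T-e_j(e_j-e_k)^T
\]
supply the diagonals. By Lemma~\ref{L:chow}, $\Omega_B$ contains the level set through $U^0$ in $\mathcal N$. Every nearby matrix with smaller $|\det|$ is reached from this level set by changing one row, which proves the claim.

Step 3 (arbitrary ties): \emph{Let $\gamma$ be a smooth curve with $\gamma(0)=X^0$, along which all $v_R$ with $R\in c(X^0)$ are constant. Then $c(\gamma(t))=c(X^0)$ for small $|t|$.}

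Fix $B\in c(X^0)$ and its inward direction $\xi$. For $R\in c(X^0)\setminus\{B\}$ put $\varphi_R=\log(v_B/v_R)$. With $\lambda^R_j$ denoting the coordinates relative to $X^0_R$,
\[
\nabla\varphi_R(X^0)\cdot\xi=\sum_{j\in R\setminus B}\bigl(1-\lambda_j^R(o)\bigr)>0,
\]
by (D1) and because $o\in\intr\conv X^0$. On a short interval $[0,\tau]$ consider $\gamma_\epsilon(t)=\gamma(t)+\epsilon e^{at}\xi$. Since $\varphi_R\circ\gamma$ is constant, there are $c_1,c_2>0$ such that, for any $a>0$ and all small $\epsilon>0$,
\[
(\varphi_R\circ\gamma_\epsilon)'(t)\ge\epsilon e^{at}(c_1a-c_2).
\]
Take $a>c_2/c_1$. By Lemma~\ref{L:thin}, $\gamma_\epsilon(0)\in\intr\Omega_B$. Also, the set of differences between points of $Z$ and points of $\gamma_\epsilon$ is Lebesgue null, being a Lipschitz image of $Z\times[0,\tau]$. So arbitrarily small translates of $\gamma_\epsilon$ avoid $Z$, start in $\Omega_B$, and have every $\varphi_R$ strictly increasing.

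At any point of such a translate in $\Omega_B$, the choice is $\{B\}$ or $\{B,R\}$ with $R\in c(X^0)$. In both cases the curve stays in $\Omega_B$ a little longer, by Step 2 in the second case. As $\Omega_B$ is closed, the curve never leaves it. Taking limits gives $\gamma([0,\tau])\subseteq\Omega_B$. Reversing $\gamma$ handles $t<0$.

Step 4 (tied sets have equal volume): Suppose that $B,R\in c(X)$ and $v_R/v_B=\sigma>1$ for some $X$. Fix $B$, $R$, $\sigma$ and the points indexed by $B$. By (D1), the configurations with these properties form a compact set. Choose $X$ in this set to maximize
\[
\Psi(X)=\sum_{|B'|=K}v_{B'}(X)^2 .
\]
Let $O$ be the union of the sets $[n]\setminus B'$ over all $B'\in c(X)$ with $v_{B'}=v_B$. By (\ref{E:ind}), the complement of each other member of $c(X)$ is disjoint from $O$.

Let $y_1,\dots,y_n\in\R^m$ be the rows of the matrix $Y$ in Lemma~\ref{L:gale}. Their sum is zero. Since $m\ge2$, there are a nonzero linear form $\alpha$ with $\alpha(\sum_{j\in O}y_j)=0$ and a vector $w\ne0$ with $\alpha(w)=0$. Put
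\[
y_j(t)=y_j+t\alpha(y_j)w\quad(j\in O),\qquad y_j(t)=y_j\quad(j\notin O).
\]
These vectors still sum to zero. The shear $y\mapsto y+t\alpha(y)w$ has determinant $1$, so the minor complementary to each member of $c(X)$ is constant. Keeping the points of $B$ fixed and solving $Y(t)^TX(t)=0$ therefore gives a smooth curve to which Step 3 applies. Hence $X(t)$ stays in our compact set for small $|t|$.

The perturbation of $Y$ has rank one, so each maximal minor of $Y(t)$ is affine in $t$. Thus $\Psi(X(t))$ is a sum of squares of affine functions with a local maximum at $0$. All the minors are therefore constant. The rows indexed by $[n]\setminus R$ are fixed and form a basis, so by Cramer's rule every $y_j(t)$ is constant. This means that $\alpha(y_j)=0$ for all $j\in O$. But these rows include the basis indexed by $[n]\setminus B$, a contradiction.

Step 5: By Step 4, the members of $c(X)$ have a common volume $F(X)$. The function $F$ is continuous, because it equals $v_B$ on each closed set $\Omega_B$. Let $v_R(X)>0$, and let $o$ be the centroid of $X_R$. Keep the points of $R$ fixed and put $x_j(t)=o+t(x_j-o)$ for $j\notin R$. By (D1), an interior point is never a chosen vertex, so $F(X(0))=v_R(X)$. For $t>0$ and $B\in c(X(t))$, (D1) also gives
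\[
\frac{d}{dt}\log v_B(X(t))=\frac1t\sum_{j\in B\setminus R}\bigl(1-\lambda_j^B(o)\bigr)\ge0 .
\]
At times near $t$, only members of $c(X(t))$ are chosen. So the continuous function $F(X(t))$ has nonnegative lower right derivative on $(0,1)$, and $F(X)\ge v_R(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $Q$ and $f$ correspond to the row space of $P$, and let $S$ be the unique largest simplex in $Q$. Its vertices are vertices of $Q$. Move the other vertices of $Q$ slightly away from the centroid of $S$, and call the resulting configuration $X$. Then $S$ is still the unique largest simplex formed from $X$. By Lemmas~\ref{L:vertex} and~\ref{L:finite}, $S\in D(\conv X)$. The other vertices of $Q$ are interior to $\conv X$, so (D2) gives $S\in C(Q)\subseteq E(f)$. This proves the inclusion. Equality almost everywhere follows from A1, A3 and Theorem~\ref{T:one}.
\end{proof}

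\section{Consequences}\label{S:cons}

In dual form, the sufficiently scattered condition of Qi et al.\ (2026a) says that every row vector $u$ with $uG\ge0$ and $u\one=1$ has $\|u\|_2\le1$, with equality only for the standard unit vectors. Our assumptions never mention this condition, but they force recovery under it.

\begin{corollary}
If $E$ satisfies A1--A3 and the EM matrix $G$ is sufficiently scattered, then $G\in E(WG)$ for every stochastic $W$ of rank $K$.
\end{corollary}

\begin{proof}
As in Fu et al.\ (2018), Hadamard's inequality gives $|\det U|\le1$ for every EM matrix $UG$, with equality only if $U$ is a permutation. Apply Theorem~\ref{T:main}.
\end{proof}

Grain sizes can be reported by mass or by number. The conversion multiplies each class by a positive weight and renormalizes, that is, it replaces $P$ by $P^w$. One would like the EMs to convert in the same way. This requirement cannot be added to the other three.

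\begin{corollary}
For $K\ge3$, no rule satisfying A1--A3 has the property that $G\in E(P)$ implies $G^w\in E(P^w)$ for all $P$ and all $w>0$.
\end{corollary}

\begin{proof}
For $K=3$, take the row space whose nonnegative cone has the extreme rays
\[
r_1=(1,1,0,0),\quad r_2=(0,0,1,1),\quad r_3=(1,0,1,0),\quad r_4=(0,1,0,1).
\]
Since $r_1+r_2=r_3+r_4$, all numerators in (\ref{E:weights}) are equal. The unique largest simplex omits $r_1$ for $w=(4,3,2,1)$ and omits $r_2$ for $w'=(1,2,3,4)$. For $K>3$, add $K-3$ rays, each supported on its own new class. By continuity, the two weightings select different rays for all nearby row spaces. For almost all of these, $E$ agrees with $\Ev$ under both weightings. So $E$ does not commute with the conversion from $w$ to $w'$.
\end{proof}

\section{Conclusion}\label{S:concl}

For noiseless data and known $K$, independence of the abundances, consistency under finer measurement and uniqueness almost everywhere determine an unmixing rule up to a null set, and that rule is volume maximization. Any method that differs from it on more than a null set has to give up one of the three properties.

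The theorem also shows where other methods can differ. A1 excludes the use of the spread of the specimens, as in minimum volume methods or in MVC-EMA when its constraint $W\ge0$ changes the answer. A2 allows every stochastic $M$, and so excludes the use of the order of the size classes, as in fitting lognormal EMs. We leave two questions open. The first is which rules remain if A2 is required only for merging adjacent classes. The second is which rules remain if A1 is replaced by consistency under adding specimens.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agrachev, A. A., and Sachkov, Y. L. (2004). \emph{Control Theory from the Geometric Viewpoint}. Springer.

Bj\"orner, A., Las Vergnas, M., Sturmfels, B., White, N., and Ziegler, G. M. (1999). \emph{Oriented Matroids} (2nd ed.). Cambridge University Press.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 265--272.

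de Leeuw, J., van der Heijden, P. G. M., and Verboon, P. (1990). A latent time-budget model. \emph{Statistica Neerlandica}, 44, 1--22.

Evans, L. C., and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

Fu, X., Huang, K., and Sidiropoulos, N. D. (2018). On identifiability of nonnegative matrix factorization. \emph{IEEE Signal Processing Letters}, 25, 328--332.

Kleinberg, J. (2002). An impossibility theorem for clustering. \emph{Advances in Neural Information Processing Systems}, 15.

Nash, J. F. (1950). The bargaining problem. \emph{Econometrica}, 18, 155--162.

Paterson, G. A., and Heslop, D. (2015). New methods for unmixing sediment grain size data. \emph{Geochemistry, Geophysics, Geosystems}, 16, 4494--4506.

Qi, Q., Chen, Z., and van der Heijden, P. G. M. (2026a). Unmixing highly mixed grain size distribution data via maximum volume constrained end member analysis. arXiv:2601.00154.

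Qi, Q., Chen, Z., and van der Heijden, P. G. M. (2026b). Identification of NMF by choosing maximum-volume basis vectors. arXiv:2603.24227.

Qi, Q., Chen, Z., and van der Heijden, P. G. M. (2026c). Maximum-distance nonnegative matrix factorization for unmixing highly mixed grain-size distribution data. arXiv:2608.22681.

van der Ark, L. A., van der Heijden, P. G. M., and Sikkel, D. (1999). On the identifiability in the latent budget model. \emph{Journal of Classification}, 16, 117--137.

Vu Thanh, O., and Gillis, N. (2026). Maximum-volume nonnegative matrix factorization. arXiv:2602.04795.

Weltje, G. J. (1997). End-member modeling of compositional data: Numerical-statistical algorithms for solving the explicit mixing problem. \emph{Mathematical Geology}, 29, 503--549.

Zhang, X., Wang, H., Xu, S., and Yang, Z. (2020). A basic end-member model algorithm for grain-size data of marine sediments. \emph{Estuarine, Coastal and Shelf Science}, 236, 106656.

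\endgroup
\end{document}
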